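# Restarts, Warm Starts, and the Complexity of a Penalty Method for the Linear Static Stackelberg Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—The penalty method of Anandalingam and White alternates between two linear programs and raises a penalty on the follower's duality gap in small steps. After each increase, the dual vector may be reset or kept. We determine the complexity of predicting the output in both cases, for bounded optimistic problems with rational data in which the leader's constraints do not involve the follower's variables. If the leader has one variable, prediction is $\Delta_3^p$-complete with restarts and PSPACE-complete with warm starts. The latter holds even if each penalty value requires at most three iterations. If the leader has two or more variables, both versions are PSPACE-complete. The lower bounds hold however ties are broken, and the upper bounds use a specified rule.**

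## I. Introduction

In the linear static Stackelberg problem, a leader chooses $x\in R_+^N$ and a follower responds with $y\in R_+^M$. We consider the following form.

P1:

$$\operatorname*{Max}_{x,y}\ F(x,y)=ax+by\qquad\text{subject to } Ax\le p,\ x\ge0 \tag{1}$$

where $y$ solves

$$v(x)=\operatorname*{Max}_{y}\ dy\qquad\text{subject to } Cx+Dy\le q,\ y\ge0. \tag{2}$$

The follower's ties are thus resolved in the leader's favor. We assume the following throughout.

A1: The data are rational and written in binary. The set $Z$ of pairs $(x,y)$ satisfying the linear constraints of (1) and (2) is nonempty and bounded.

Anandalingam and White [1] subtract $K$ times the follower's duality gap from $F$. They optimize alternately over the primal and dual variables, and raise $K$ from zero in steps of size $\lambda$ until the gap closes. Their paper contains two versions of this method. The printed algorithm returns to the initial dual vector whenever $K$ is raised, while the worked example continues from the current one.

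In this note, we ask how much this choice matters to what the method computes. Table I gives the answer. Here $\Delta_2^p$ and $\Delta_3^p$ are the classes of problems solvable in polynomial time with an oracle for NP and for $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$, respectively. The memberships use the tie-breaking rule A2 of Section II.

**TABLE I. Complexity of Predicting the Output**

| Computation | $N=1$ | Any fixed $N\ge2$ |
|---|---|---|
| One value of $K$ | $\Delta_2^p$-complete | PSPACE-complete |
| Whole run, restarts | $\Delta_3^p$-complete | PSPACE-complete |
| Whole run, warm starts | PSPACE-complete | PSPACE-complete |

The decision version of P1 itself is NP-complete [4], [9]. Sugishita and Carvalho [16] prove that it remains so for $N=1$, and that *some* local optimum can then be found in polynomial time. Table I shows that the particular local optimum reached by warm starts is harder to find than a global one, unless the polynomial hierarchy collapses. The alternating iteration goes back to Konno [11], and a related penalty scheme is used at large scale by Kleinert and Schmidt [10].

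PSPACE-completeness of prediction is known for discrete local search [14], homotopy methods for fixed points and equilibria [8], and the simplex method [7]. Our result has three further features. First, it holds when the leader's decision is a scalar and the iteration is order-preserving. Second, each penalty value takes at most three iterations, so the difficulty comes from raising $K$ slowly. Third, a matching upper bound shows that, for $N=1$, deleting the warm start brings the problem into the polynomial hierarchy.

## II. The Penalty Function Algorithm

We write $a,b,d,w$ as row vectors. The follower's dual region is $W=\{w\ge0: wD\ge d\}$. The duality gap and the penalized objective are

$$\pi(x,y,w)=w(q-Cx)-dy,\qquad \hat F=ax+by-K\pi(x,y,w).$$

We say that $w\in W$ is *optimal at* $x$ if $w(q-Cx)=v(x)$. By A1, such a $w$ exists for every $(x,y)\in Z$. We omit the assumption of [1] that $W$ is bounded. It is not needed here, and it fails in the example of [1]; see also [5].

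*Step 0:* Set $K=0$ and $w=w^0$, a given point of $W$.

*Step 1:* Find $(x,y)$ maximizing $(a+KwC)x+(b+Kd)y$ over $Z$. This maximizes $\hat F$ for the current $w$ and $K$.

*Step 2:* If $w$ is not optimal at $x$, replace it by a vector that is, and go to Step 1.

*Step 3:* If $\pi=0$, stop. Otherwise add $\lambda$ to $K$. In the *restart* version, set $w=w^0$. In the *warm start* version, keep $w$. Go to Step 1.

A *stage* consists of the executions of Steps 1 and 2 at one value of $K$. Let $j$ be the number of times $K$ is raised.

*Definition:* In the *prediction problem*, we are given P1, rational $\lambda>0$ and $w^0$, and the position of a binary digit in the integer part of $j$ or of the final $x_1$. We must decide whether that digit is 1. For a single stage, the input contains $K$ and the starting $w$, and the digit is one of $x_1$.

The upper bounds use the following convention. The lower bounds do not.

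A2: Step 1 returns the lexicographically smallest solution. If $N=1$, Step 2 takes an optimal vector whose value of $wC$ is nearest to the current value. If $N\ge2$, it takes the lexicographically smallest optimal vector.

## III. Upper Bounds

*Theorem 1:* Let $N=1$ and assume A2. Every stage terminates, and its final $x$, $y$, and $wC$ can be computed in polynomial time with an NP oracle.

*Proof:* The answer of Step 1 depends on $w$ only through $\eta=wC$. Let $X(\eta)$ be its $x$ component, and let

$$I(x)=\{wC: w\text{ is optimal at }x\}.$$

This is a closed interval, and its finite endpoints are attained at vertices of $W$. Adding the optimality inequalities for two parameter values shows that $X$ is nondecreasing (it is constant if $K=0$). It also shows that, for $x<x'$, no element of $I(x)$ exceeds an element of $I(x')$.

Call $\eta$ *stable* if $\eta\in I(X(\eta))$. Stability can be tested by linear programming. If $\eta$ is stable, the stage ends with the current $(x,y)$, possibly after a replacement of $w$ that leaves $\eta$ unchanged.

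Suppose that $\eta<\eta^+=\min I(X(\eta))$. Step 2 replaces $\eta$ by $\eta^+$. Since $X(\eta^+)\ge X(\eta)$, the number $\eta^+$ is either stable or again below its interval. Moreover, a stable $\bar\eta\ge\eta$ has $X(\bar\eta)\ge X(\eta)$, and hence $\bar\eta\ge\eta^+$.

The iterates therefore increase through values of $wC$ at vertices of $W$, and they stop at the least stable number above $\eta$. That number has polynomial bit size. We find it by binary search, asking the oracle whether a given interval contains a stable rational of at most that size. The case in which $\eta$ lies above $I(X(\eta))$ is symmetric. ⊗

*Theorem 2:* Assume A2. Both versions terminate, and all prediction problems in Table I belong to PSPACE. For $N=1$, predicting one stage belongs to $\Delta_2^p$, and predicting the restart version belongs to $\Delta_3^p$.

*Proof:* Let $N\ge2$. At $K=0$, Step 1 does not depend on $w$, so the stage ends. At $K>0$, each replacement of $w$ strictly increases $\hat F$, and only vertices of $Z$ and $W$ are generated. Thus every stage terminates and uses polynomial space. Theorem 1 gives the same conclusion for $N=1$.

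For every $x$, the edge directions of the follower's polytope belong to a finite set of integer vectors that depends only on $D$. These vectors have polynomial bit size. Hence there is a $\bar K$ of polynomial bit size such that $de>0$ implies $(b+Kd)e>0$ for all such directions $e$ and all $K\ge\bar K$.

For $K\ge\bar K$, the $y$ found in Step 1 therefore solves (2), and the stage ends with $\pi=0$. So $j\le\bar K/\lambda+1$, and the whole run uses polynomial space.

Let $N=1$. The claim for one stage is Theorem 1. With restarts, $j$ is the least integer for which the stage started from $w^0$ at $K=j\lambda$ ends with $v(x)=dy$. This property belongs to $\Delta_2^p$. Deciding whether it holds for some integer below a given bound therefore belongs to $\Sigma_2^p$. Binary search gives $j$, and Theorem 1 gives $x$. ⊗

## IV. The Construction

We now build instances in which $x$ acts as a token on a line with exponentially many gates. The penalty acts as a clock that opens and closes the gates.

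Let $n\ge2$, $L=2^n$, and $m=L/2$. For $0\le i<m$, *cell* $i$ is the interval $[2i,2i+2]$. Let $\psi$ be the piecewise linear function that equals $s^2$ at each integer $s$. Lipschitz constants refer to the maximum norm.

Put $h_k=2^{n-k}$. For $r=(r_0,\dots,r_n)$ and $1\le k\le n$, let

$$\alpha_k(r)=r_{k-1}-r_k,\qquad \beta_k(r)=2h_k-r_{k-1}-r_k.$$

Let $R$ be the polytope defined by $r\ge0$, $r_0\le L$, and $\alpha_k,\beta_k\ge0$ for all $k$. Define

$$s(r)=L-r_0,\qquad \Lambda(r)=\sum_{k=0}^n h_kr_k,\qquad E(r)=\sum_{k=1}^n\min\{\alpha_k,\beta_k\}.$$

For $s\in[0,L]$, let $\rho(s)$ be the unique point of $R$ with $s(r)=s$ and $E(r)=0$. Its coordinates arise by repeated folding: $r_k=\min\{r_{k-1},2h_k-r_{k-1}\}$.

This description of a parabola is the sawtooth formula of Yarotsky [17], used in optimization in [3]. The idea of letting a follower extract many bits from one scalar appears in [16].

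*Theorem 3:* The following hold for $r\in R$.

i) $\Lambda(r)\le L^2-\psi(s(r))-E(r)$, with equality if $E(r)=0$.

ii) $\|r-\rho(\hat s)\|\le E(r)+|s(r)-\hat s|$ for all $\hat s\in[0,L]$.

iii) For each cell and each $1\le k<n$, one of $\alpha_k,\beta_k$ vanishes at $\rho(s)$ throughout the cell, and the other is at least 2 at the midpoint.

iv) Let bit $k$ of a cell be 1 if $\alpha_k>0$ at its midpoint, and 0 otherwise. Bits $1,\dots,n-1$ determine the cell in polynomial time. They are all zero exactly for the last cell.

*Proof:* We have $0\le r_k\le h_k$. Let $g_k$ interpolate $u(2h_k-u)$ at the integers of $[0,h_k]$. Its slopes are at least 1. Also $g_n(u)=u$ and $g_0(r_0)=L^2-\psi(s(r))$. The identity

$$g_{k-1}(u)=h_{k-1}u+g_k(\min\{u,2h_k-u\})$$

holds at the integers, and both sides are affine between them. Hence

$$g_{k-1}(r_{k-1})\ge h_{k-1}r_{k-1}+g_k(r_k)+\min\{\alpha_k,\beta_k\},$$

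with equality if the last term is zero. Summing over $k$ proves i). Part ii) holds because each fold is 1-Lipschitz.

At $\rho(s)$, the coordinate $r_{k-1}$ is the distance from $L-s$ to the nearest multiple of $4h_k$. Furthermore, $\alpha_k-\beta_k=2(r_{k-1}-h_k)$. For $k<n$, the number $h_k$ is even, so this difference vanishes only at even integers $s$. At odd integers, its absolute value is at least 2. This proves iii).

At a midpoint, $r_{n-1}=1$, and bit $k$ determines $r_{k-1}$ from $r_k$. At the midpoint of the last cell, every $r_k$ equals 1. This proves iv). ⊗

*Definition:* A *gate table* is a function $\gamma:\{0,\dots,m-1\}^2\to\{0,1\}$, given by a Boolean circuit, that vanishes when $\tau\in\{0,m-1\}$ or $i=m-1$. Gate $i$ is *open in period* $\tau$ if $\gamma(\tau,i)=1$. We write $\phi_\tau(i)$ for the least $i'\ge i$ with $\gamma(\tau,i')=0$.

We encode $\gamma$ by linear constraints in the standard way. By Theorem 3 iv) and De Morgan's laws, $\gamma$ has a polynomial-size circuit of binary AND and OR nodes whose inputs are the bits of cells $i$ and $\tau$ and their negations. Let it have $S$ nodes. Give each node a variable in $[0,1]$, bounded above as follows.

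- Bit $k$ of $i$ is bounded by $\alpha_k(r)$, and its negation by $\beta_k(r)$.
- The bits of $\tau$ are bounded in the same way using a second vector $r'\in R$.
- An AND node is bounded by each of its inputs, and an OR node by their sum.

Let $o$ be the output variable, and let $O(r,r')$ be its largest feasible value. The input bounds are 2-Lipschitz, and each node at most doubles a Lipschitz constant. Hence $O$ is $\Gamma$-Lipschitz, where $\Gamma=2^{S+n}$. If $s$ lies in cell $i$ and $s'$ lies in cell $\tau$, Theorem 3 iii) gives

$$O(\rho(s),\rho(s'))\le\gamma(\tau,i),\quad\text{with equality if } s=2i+1,\ s'=2\tau+1. \tag{3}$$

Set

$$\varepsilon=\frac1{16L^2},\qquad \delta=\frac{\varepsilon}{16L\Gamma}.$$

P2: The leader chooses $x\in[0,L]$. The follower chooses $r,r',r''\in R$, the circuit variables, and $t\in[0,L]$. Write $s,s',s''$ for $s(r),s(r'),s(r'')$. The follower's constraints are those of the circuit, together with

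$$x\le s+1-\delta+2\delta o,\qquad x\le 2s'',\qquad t\le s'+L\beta_k(r)\quad(1\le k<n). \tag{4}$$

The objectives are given by $a=0$ and

$$dy=4\Lambda(r'')+t/L,\qquad by=\Lambda(r)+\varepsilon\Lambda(r')-dy. \tag{5}$$

P2 satisfies A1 and is constructed in polynomial time. The follower can always take $s=s'=t=L$. Therefore

$$v(x)=V(x)+1,\qquad V(x)=4L^2-4\psi(x/2).$$

On cell $i$, the function $V$ agrees with an affine function $\ell_i$ of slope $-(4i+2)$.

We say that $w\in W$ has *type* $i$ if $w(q-Cx)=\ell_i(x)+1$ for all $x$. By weak duality, every $w$ that is optimal at an interior point of cell $i$ has type $i$. A vector of type $i$ is optimal exactly on cell $i$. We obtain $w^0$, of type 0, by solving the dual at $x=1$.

For $w$ of type $i$,

$$\hat F=\Lambda(r)+\varepsilon\Lambda(r')+(K-1)\,dy-K\ell_i(x)-K. \tag{6}$$

To analyze (6), define $H_i(x)=(K-1)V(x)-K\ell_i(x)$ on $[0,2L]$.

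*Theorem 4:* Let $1\le K\le9/8$ and $0\le i<m$. Let $G:R\to[0,1]$ be $\Gamma$-Lipschitz, and let $Q$ be a $\frac14$-Lipschitz real function on $R$. The problem

$$\operatorname*{Max}_{r\in R,\ x\ge0}\ \Lambda(r)+H_i(x)+Q(r)\qquad\text{subject to } x\le s(r)+1-\delta+2\delta G(r)$$

has the unique solution $\hat r=\rho(2i+1)$, $\hat x=2i+2-\delta+2\delta G(\hat r)$.

*Proof:* $H_i$ is concave. Its slope is $4i+2$ on cell $i$, and $4i+2-4(K-1)$ on the next interval of length two. Thus it has a supergradient $\zeta\in[4i+\frac32,4i+2]$ at $\hat x$, and $\zeta\le2L$. The slopes of $\psi$ on the two sides of $2i+1$ are $4i+1$ and $4i+3$. Therefore

$$\psi(s)-\psi(2i+1)-\zeta(s-2i-1)\ge\tfrac12|s-2i-1|.$$

Let $(r,x)$ be feasible. Let $\omega\ge0$ be the slack in the constraint, and put $\Delta=E(r)+|s(r)-2i-1|$. By Theorem 3 ii),

$$x-\hat x\le s(r)-2i-1+2\delta\Gamma\Delta-\omega.$$

By Theorem 3 i), the objective at $(r,x)$ minus the objective at $(\hat r,\hat x)$ is at most

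$$\left(-\tfrac12+\tfrac14+2\delta\Gamma\zeta\right)\Delta-\zeta\omega.$$

Since $2\delta\Gamma\zeta\le\varepsilon/4$, this is negative unless $\Delta=\omega=0$. ⊗

We now describe every solution of Step 1. The clock is $\kappa=16L(K-1)$. *Period* $\tau$ is the interval $4\tau\le\kappa\le4\tau+4$, and its *core* is $|\kappa-4\tau-2|\le\frac14$. The $m$ periods cover $1\le K\le9/8$.

*Theorem 5:* Let $w$ have type $i$, and consider any solution of Step 1 for P2.

i) If $0\le K\le1$ and $i=0$, then $x\le2-\delta$ and $\pi\ge1$.

ii) If $1<K\le9/8$, then $r=\rho(2i+1)$, $r'=\rho(s')$, $4\Lambda(r'')=V(x)$, and

$$x=2i+2-\delta+2\delta O(r,r'). \tag{7}$$

iii) In case ii), if $i=m-1$, then $s'=0$, $t=L$, and $x=L-\delta$. If $i<m-1$, then $t=s'$. Moreover, $s'$ then lies in cell $\tau$ whenever $\kappa$ lies in period $\tau$, and $s'=z$ whenever $z$ is an integer with $|\kappa-2z|\le\frac14$.

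*Proof:* For i), the objective (6) is, up to a constant,

$$\Lambda(r)+\varepsilon\Lambda(r')-(1-K)\,dy+2Kx.$$

Given a feasible point, put $\hat s=\min\{s,1\}$, $\Delta=E(r)+s-\hat s$, and $\Delta'=E(r')+s'$. Compare it with the feasible point having $r=\rho(\hat s)$, $r'=\rho(0)$, $x=\hat s+1-\delta$, and all other variables zero.

Since $\gamma(0,0)=0$, (3) gives $o\le\Gamma(\Delta+\Delta')$ at the original point. Also $dy\ge0$, and $\psi$ has slope at least 1 everywhere on $[0,L]$ and at least 3 to the right of 1. The new point is therefore better by at least

$$\Delta+\varepsilon\Delta'-4\delta\Gamma(\Delta+\Delta').$$

As $4\delta\Gamma<\varepsilon$, an optimal point has $\Delta=\Delta'=0$. Then $o=0$ and $x\le2-\delta$. Some $\beta_k(r)$ with $k<n$ vanishes, because cell 0 is not the last cell. Hence $t=0$ and $\pi\ge1$.

For ii) and iii), temporarily drop the bound $x\le L$. Maximizing over $r''$ and $t$ gives $4\Lambda(r'')=V(x)$ and

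$$t=T(r,r')=\min\{L,\ s'+L\min_{1\le k<n}\beta_k(r)\}.$$

Since $(K-1)/L=\varepsilon\kappa$, the objective becomes

$$\Lambda(r)+H_i(x)+\varepsilon\kappa T(r,r')+\varepsilon\Lambda(r')-K. \tag{8}$$

For fixed $r'$, the third term is Lipschitz in $r$ with constant $\varepsilon(2L)(2L)=\frac14$. Theorem 4, with $G=O(\cdot,r')$, gives $r=\rho(2i+1)$ and (7).

It remains to maximize over $r'$. By (7), the term $H_i(x)$ is Lipschitz in $r'$ with constant $4L\delta\Gamma=\varepsilon/4$.

Suppose that $i<m-1$. Theorem 3 gives $T=s'$. Let $J$ be cell $\tau$ or $\{z\}$, as in iii). The function $\kappa s'-\psi(s')$ has slope at least $\frac34$ to the left of $J$ and at most $-\frac34$ to its right. Let $\hat s'$ be the point of $J$ nearest to $s'$. Replacing $r'$ by $\rho(\hat s')$ increases (8) by at least

$$\varepsilon\left(\tfrac34-\tfrac14\right)\left(E(r')+|s'-\hat s'|\right).$$

Thus $E(r')=0$ and $s'\in J$.

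If $i=m-1$, then $T=L$ is constant. The same argument, with $\kappa s'$ omitted and $J=\{0\}$, gives $r'=\rho(0)$. Then $O=0$ by (3).

In both cases $x\le L$, so dropping this bound did not change the set of solutions. ⊗

*Theorem 6:* Apply the algorithm to P2 with any tie-breaking rule. Let $K$ increase from zero, without bound unless the algorithm stops, in steps of at most $1/(64L)$.

i) With warm starts, the output has $x=2i_m+2-\delta$, where $i_0=0$ and $i_{\tau+1}=\phi_\tau(i_\tau)$. If at most two gates are open in each period, no stage executes Step 1 more than three times.

ii) With restarts, suppose that $\phi_\tau(0)=m-1$ for some $\tau$, and let $\tau^*$ be the least such $\tau$. The algorithm stops with $x=L-\delta$ and $\lfloor\kappa/4\rfloor=\tau^*$. If there is no such $\tau$, it stops with $x=2-\delta$.

iii) In both versions, the output is a local optimum of P2. It is a global optimum if and only if $x=L-\delta$.

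*Proof:* By Theorem 5 i), the vector $w^0$ is kept and $\pi>0$ as long as $K\le1$.

Next let $\kappa>0$ lie in period $\tau$, and let $w$ have type $i$. We apply (3) and Theorem 5.

- If gate $i$ is closed, then $x=2i+2-\delta$, and the stage ends.
- If gate $i$ is open and $\kappa$ is in the core, then $x=2i+2+\delta$, and Step 2 produces type $i+1$.
- If gate $i$ is open and $\kappa$ is outside the core, then $|x-2i-2|\le\delta$. Either the stage ends or Step 2 produces type $i+1$.

Thus a stage started with type $i$ ends with a type between $i$ and $\phi_\tau(i)$. In the core, it ends with type $\phi_\tau(i)$. It executes Step 1 at most $\phi_\tau(i)-i+1$ times.

At the end of a stage, $\pi=1-t/L$. This is zero exactly when the type is $m-1$ or $s'=L$. The second event requires $\kappa>4(m-1)$, when all gates are closed. For types below $m-1$, it occurs whenever $2L-\frac14\le\kappa\le2L$.

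The increments of $\kappa$ are at most $\frac14$. So, unless it has already stopped, the run visits every core and this final interval. Parts i) and ii) follow by induction over the periods.

For iii), fix the final $K$. Let $\Theta_i$ be the maximum of $\hat F$ over $Z$ for a vector of type $i$. If $x$ is in cell $i$ and $y$ solves (2), then $F(x,y)=\hat F\le\Theta_i$. The output attains this bound at an interior point of its cell. It is therefore a local optimum.

Now evaluate (8) at the solution given by Theorem 5. We have

$$\Lambda(r)=L^2-(2i+1)^2,\qquad H_i(2i+2)=(2i+2)^2-4L^2.$$

Also $0\le\varepsilon\Lambda(r')\le\frac1{16}$, $0\le\varepsilon\kappa t\le\frac18$, and $|H_i(x)-H_i(2i+2)|\le2L\delta<\frac1{16}$. Hence

$$|\Theta_i-(4i+3-3L^2-K)|\le\tfrac14.$$

So $\Theta_i$ is strictly increasing in $i$. By Theorem 5 iii), $\Theta_{m-1}$ is attained with $\pi=0$, and is therefore the optimal value of P2. ⊗

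## V. Lower Bounds

Deciding whether a quantified Boolean formula is true is PSPACE-complete [15]. We encode this problem in the recursion $i_{\tau+1}=\phi_\tau(i_\tau)$.

That recursion is a succinct form of path following in a layered grid graph. The evaluation of formulas by paths in grid graphs is due to Allender *et al.* [2]. We give a direct argument in the form that we need.

*Theorem 7:* For $N=1$, predicting the warm start version is PSPACE-hard. More precisely, from a quantified Boolean formula one can construct in polynomial time an instance, a vector $w^0$, and a number $\lambda_0>0$ with the following properties. For every $\lambda\in(0,\lambda_0]$ and every tie-breaking rule, each stage executes Step 1 at most three times, and the output is a local optimum. The output is a global optimum if and only if the formula is true.

*Proof:* Let the formula be in prenex form with $\mu$ variables, and put $U=2^{\mu+1}$. Expand the quantifiers into a complete binary tree of AND and OR nodes, and evaluate it in postfix order using a stack. There are $U-1$ instructions, and the stack never holds more than $\mu+1$ bits.

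Read the stack as an integer $\sigma<U$, with the top as the least significant bit. Pushing a bit $u$, applying AND, and applying OR are given, respectively, by

$$\min\{2\sigma+u,\,U-1\},\qquad 2\lfloor\sigma/4\rfloor+[\sigma\equiv3],\qquad 2\lfloor\sigma/4\rfloor+[\sigma\not\equiv0].$$

Here brackets denote truth values, and congruences are modulo 4. All three maps are nondecreasing on $\{0,\dots,U-1\}$. Let $f_\nu$ be the map of instruction $\nu$, for $0\le\nu\le U-2$. It can be computed from $\nu$ in polynomial time by descending the tree. Applying these maps in order to $\sigma=0$ gives the truth value of the formula.

Take $m=8U^3$. Starting with period 1, assign a block of $2U$ periods to each pair $(\nu,\sigma)$. Order the blocks by increasing $\nu$ and, for each $\nu$, by *decreasing* $\sigma$. In block $(\nu,\sigma)$, open the gates

$$\nu U+\sigma,\quad \nu U+\sigma+1,\quad\dots,\quad(\nu+1)U+f_\nu(\sigma)-1,$$

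one per period and in this order. All other gates are closed. We call the result the *short table*.

Suppose that the token $i_\tau$ is at $\nu U+\sigma_0$ before the blocks of instruction $\nu$. Blocks with $\sigma>\sigma_0$ open only gates ahead of it, and do not move it. Block $(\nu,\sigma_0)$ carries it to $(\nu+1)U+f_\nu(\sigma_0)$. Blocks with $\sigma<\sigma_0$ open only gates behind it, because $f_\nu$ is nondecreasing.

Consequently, the token ends at the even number $i^*=(U-1)U$ if the formula is false, and at $i^*+1$ if it is true.

The blocks use fewer than $2U^3$ periods. In the following periods, open gates $i^*+1,\dots,m-2$ in order, two at a time. This takes at most $m/2$ further periods, and so finishes before period $m-1$. The token now ends at $i^*$ if the formula is false, and at $m-1$ if it is true.

This table is computable in polynomial time from $(\tau,i)$, so we can construct a circuit for it. Apply Theorem 6 with $\lambda_0=1/(64L)$. Since $\lfloor x/2\rfloor=i_m$, the digit of weight 2 in $x$ is the truth value of the formula. ⊗

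The same hardness holds for any prescribed step, such as the value $\lambda=0.1$ in the example of [1]. Multiplying $d$ and $w^0$ by a positive constant, while keeping $b$ fixed, has the same effect as multiplying $K$ by that constant.

Anandalingam and White also suggest raising $K$ by a heuristic. Theorems 1 and 7 limit what such a rule can achieve. For $N=1$ and under A2, a polynomial-time rule that uses polynomially many stages has its output computable with an NP oracle. Unless $\mathrm{PSPACE}=\Delta_2^p$, it cannot always reproduce the output obtained with small steps and warm starts.

*Theorem 8:* For $N=1$ and every tie-breaking rule, predicting one stage is $\Delta_2^p$-hard, and predicting the restart version is $\Delta_3^p$-hard.

*Proof:* We use two results of Krentel, identifying bit strings with integers.

- Given a satisfiable Boolean formula $\varphi(u)$, deciding whether its least satisfying assignment is odd is $\Delta_2^p$-complete [12].
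- Given $\varphi(u,u')$ for which some $u$ satisfies $\forall u'\,\varphi(u,u')$, deciding whether the least such $u$ is odd is $\Delta_3^p$-complete [13].

The usual statements concern the greatest assignment, and complementing the variables gives these forms. By padding, we may suppose that $u$ and $u'$ have $\mu$ bits. Take $m=2^{\mu+2}$.

For the first problem, open gate $i$ in period 1 exactly when $i<2^\mu$ and $\varphi(i)$ is false. Close all other gates. By the proof of Theorem 6, the stage at $\kappa=6$ started from $w^0$ ends with $\lfloor x/2\rfloor=\phi_1(0)$. This is the least satisfying assignment. A related reduction for least fixed points in one dimension appears in [6].

For the second problem, set

$$\gamma(\tau,i)=\varphi(\tau-1,\ i\bmod2^\mu)\qquad(1\le\tau\le2^\mu,\ 0\le i<m-1),$$

and close all other gates. Then $\tau^*-1$ is the least $u$ satisfying $\forall u'\,\varphi(u,u')$. With $\lambda=1/(64L)$, we have $\kappa=j/4-16L$. Theorem 6 ii) gives

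$$\lfloor j/16\rfloor=\tau^*+4L.$$

The digit of weight 16 in $j$ therefore decides the problem, after complementation. ⊗

A second leader variable can take over the role of the clock. Restarts then no longer reduce the complexity.

*Theorem 9:* For each fixed $N\ge2$ and every tie-breaking rule, predicting one stage or either version of the whole run is PSPACE-hard.

*Proof:* It suffices to take $N=2$, since bounded dummy variables may be added. Start from P2 for the short table of Theorem 7. Delete $t$ and its constraints. Add a leader variable $x'\in[0,L]$ and follower variables $r'''\in R$, $o'\in[0,1]$, subject to

$$x'\le2s(r'''),\qquad x'\le s'+1-\delta+2\delta o',\qquad o'\le\sum_{k=1}^{n-1}\alpha_k(r').$$

Set $dy=4\Lambda(r'')+4\varepsilon\Lambda(r''')$, and define $by$ by the second formula in (5).

The largest feasible $o'$ is a $\Gamma$-Lipschitz function of $r'$. At $r'=\rho(2\tau+1)$, it equals 1 if $\tau<m-1$ and 0 if $\tau=m-1$.

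Now $v(x,x')=V(x)+\varepsilon V(x')$. A dual vector that is optimal in the interior of a product of cells $i$ and $\tau$ has the affine function $\ell_i(x)+\varepsilon\ell_\tau(x')$. We call this type $(i,\tau)$. Take $w^0$ of type $(0,0)$ and $\lambda=9/8$.

At $K=0$, Step 1 gives $s=s'=0$ and $dy=0$, and so $x,x'\le1+\delta$. Thus $w^0$ is kept and $\pi>0$. Both versions therefore begin the stage $K=9/8$ with $w^0$.

In that stage, let $w$ have type $(i,\tau)$. Drop the upper bounds on $x,x'$, and maximize over $r'',r'''$. Up to a constant, the objective is

$$\Lambda(r)+H_i(x)+\varepsilon\,[\Lambda(r')+H_\tau(x')].$$

Apply Theorem 4 first to $(r,x)$ with $Q=0$. This gives $r=\rho(2i+1)$ and (7). Apply it next to $(r',x')$, taking $Q=H_i(x)/\varepsilon$ with $x$ given by (7). As in Theorem 5, this $Q$ is $\frac14$-Lipschitz. We obtain $r'=\rho(2\tau+1)$ and

$$x=2i+2-\delta+2\delta\gamma(\tau,i),\qquad x'=\begin{cases}2\tau+2+\delta,&\tau<m-1\\ L-\delta,&\tau=m-1.\end{cases}$$

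These values satisfy the dropped bounds. While $\tau<m-1$, Step 2 changes the type to $(i+\gamma(\tau,i),\tau+1)$. At $\tau=m-1$, the stage ends with $\pi=0$.

The short table has at most one open gate per period, so the first component of the type follows the sequence $i_\tau$. The final value of $\lfloor x/2\rfloor$ is $i^*$ if the formula is false, and $i^*+1$ if it is true. ⊗

Theorems 2 and 7–9 establish Table I. These are worst-case results. The instances use coefficients of exponential magnitude, though of polynomial bit size, and their follower may have several optimal responses. We do not know whether the lower bounds persist for polynomially bounded integer data.

## VI. Illustrative Example

*Example-E1:* Take P2 with $L=8$ and $m=4$. Open gate 0 in period 1 and gates 1 and 2 in period 2. Close all other gates. For brevity, we use only $K=0,\ 67/64,\ 69/64,\ 9/8$, the last three of which correspond to $\kappa=6,10,16$. Theorem 5 gives the following runs.

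*Stage 1* ($K=0$): The type remains 0, and $\pi\ge1$.

*Stage 2* ($\kappa=6$): Step 1 gives $x=2+\delta$, and the type becomes 1. Step 1 then gives $x=4-\delta$. The stage ends with $\pi=5/8$.

*Stage 3* ($\kappa=10$): With a warm start, the successive values of $x$ are $4+\delta$, $6+\delta$, and $8-\delta$. The gap is zero, and the algorithm stops at a global optimum. With a restart, the type returns to 0, whose gate has closed. The stage ends with $x=2-\delta$ and $\pi=3/8$.

*Stage 4* ($\kappa=16$, restarts only): The algorithm stops at $x=2-\delta$, a local optimum that is not global.

By Theorem 6, the two versions return these same decisions for every $\lambda\le1/512$. No single stage started from $w^0$ with $0\le K\le9/8$ reaches the global optimum, because gates 0, 1, and 2 are never open together. The warm start version reaches it by passing them at different values of $K$.
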